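\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Exact conditions for the freeness of circulant, Toeplitz and Hankel random matrices from deterministic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
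We determine which deterministic matrices of bounded norm are asymptotically free from circulant-type, Toeplitz and Hankel random matrices. The inputs are real and independent, with mean zero, variance one and uniformly bounded moments.

In the matrix ultraproduct, each of these random matrices is free from all bounded deterministic matrices with amalgamation over the algebra of Fourier-sparse matrices. We prove that this is the smallest algebra with that property. A circulant-type matrix is asymptotically free from a deterministic family if and only if the Fourier entries of every centered polynomial in the family vanish in a normalized $\ell^4$ norm.

Toeplitz and Hankel matrices have a second obstruction, because their expected powers are not scalar. We give an exact criterion in terms of expected polynomials. For infinitely many independent copies, it involves only the diagonal matrix with entries $(i/n)(1-i/n)$. In particular, a Toeplitz or Hankel matrix is asymptotically free from a diagonal matrix only when the latter is asymptotically scalar.
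\end{abstract}

\section{Introduction}\label{intro}
A non-commutative $*$-probability space (NCP) is a unital $*$-algebra with a state. The $n\times n$ random matrices with all moments finite form an NCP under $\varphi_n=n^{-1}\E\Tr$. We write $Y^\circ=Y-\varphi_n(Y)I$. A \emph{polynomial} in a family of matrices means a fixed non-commutative polynomial in finitely many members and their adjoints. Two families are \emph{asymptotically free} if $\varphi_n(Y_1^\circ\cdots Y_k^\circ)\to0$ whenever $Y_1,\dots,Y_k$ are polynomials taken alternately from the two families. If each family converges in $*$-distribution, this determines their joint limit. Throughout, \emph{every sequence of deterministic matrices is assumed to be bounded in operator norm}.

Wigner matrices are asymptotically free from every deterministic family (see \cite{Voiculescu,AGZ}). Circulant, Toeplitz and Hankel matrices have only $O(n)$ independent inputs, and they behave differently. The limiting spectral distributions (LSD) of symmetric Toeplitz and Hankel matrices were obtained in \cite{BDJ,HM}. Joint convergence of independent patterned matrices was proved in \cite{BHS,BBGH}, and deterministic Toeplitz and Hankel matrices were included in \cite{ABM}.

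Bose and Vishwakarma \cite{BV} write a Toeplitz matrix as the sum of a circulant and a second circulant conjugated by $D_n(\pi)$, where
\[
D_n(\theta)=\diag(e^{\iota\theta i/n})_{0\le i<n},\qquad \iota=\sqrt{-1}.
\]
This leads them to prove that a Gaussian circulant converges jointly with $D_n(\theta)$. They observe that the limits are not free, and that general deterministic matrices appear hard to treat. We ask: \emph{which deterministic matrices are free from these random matrices, and what replaces freeness for all the others?}

The answer uses the Fourier basis $f_j=n^{-1/2}(e^{2\pi\iota ij/n})_{0\le i<n}$, $j\in\mathbb{Z}_n$. Put
\begin{equation}\label{nu}
\hat A(j,k)=f_j^*Af_k,\qquad \nu(A)=\Big(\frac1n\sum_{j,k}|\hat A(j,k)|^4\Big)^{1/4}.
\end{equation}
A deterministic sequence is called \emph{flat} if $\nu(A_n)\to0$. For a diagonal matrix, $\nu$ is the Gowers $U^2$ norm of the diagonal.

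In Section \ref{sec2}, we treat arbitrary deterministic matrices. All the patterns are free from them with amalgamation over one algebra $\cN$, which is generated by the matrices that are sparse in the Fourier basis. Any algebra of deterministic matrices with this property contains $\cN$ (Theorem \ref{thm:amalg}). We then prove a necessary and sufficient condition for ordinary asymptotic freeness (Theorem \ref{thm:crit}).

In Section \ref{sec3}, we show that for a circulant-type matrix this condition says that every centered polynomial in the deterministic family is flat.

In Section \ref{sec4}, we turn to Toeplitz and Hankel matrices. Their expected polynomials are asymptotically functions of
\[
W_n=\diag\big(\tfrac in(1-\tfrac in)\big)_{0\le i<n}.
\]
An infinite independent family of them is free from a deterministic family exactly when the centered alternating words in that family and $W_n$ are flat, for words that begin and end in the family (Theorem \ref{thm:toep}). For finitely many copies, the exact condition is that of Theorem \ref{thm:crit}. We do not decide whether it too reduces to the condition with $W_n$. Already one copy fails to be free from every diagonal matrix that is not asymptotically scalar, and from every permutation matrix with $o(n)$ fixed points. We also give an explicit matrix from which all the copies are free.

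The closest earlier results are sufficient conditions for diagonal matrices with iid entries, which is essentially what a Gaussian circulant is in the Fourier basis. Two such matrices become free when one is conjugated by the Fourier matrix \cite{TCSV} or by a normalized Hadamard matrix \cite{AF}. Kunisky \cite{Kunisky} proved freeness of a random coordinate projection from projections whose centered entries are at most $n^{-1/2+o(1)}$. Gorini et al.\ \cite{GJKP} evaluate graph sums of deterministic matrices under delocalization assumptions of this kind. Our sufficiency proof also uses graph sums, through the bound of Mingo and Speicher \cite{MS}. The main new points are the necessity statements, the smallest amalgamating algebra, and the Toeplitz and Hankel cases.

The necessity proof adapts two known ideas. Popa \cite{Popa} used the fact that freeness makes compressions by small projections small in norm, and noted that elements normalizing an abelian algebra obstruct freeness from it. Sen and Vir\'ag \cite{SV} traced the top eigenvalue of a Toeplitz matrix to unusually large Fourier coefficients of its input. We show that such rare events detect every matrix that is not flat.

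\section{Patterned random matrices and arbitrary deterministic matrices}\label{sec2}

\noindent\textbf{Assumption I.} The inputs $x_k$ are real and independent, $\E x_k=0$, $\E x_k^2=1$, and $\sup_k\E|x_k|^p<\infty$ for every $p$.
\vskip5pt

We include the factor $n^{-1/2}$ in the matrices and often drop the index $n$. The circulant, Toeplitz and symmetric Toeplitz matrices are
\[
C=n^{-1/2}((x_{j-i\ (\mathrm{mod}\ n)})),\quad T=n^{-1/2}((x_{j-i})),\quad T_s=n^{-1/2}((x_{|i-j|})).
\]
The symmetric circulant $C_s$ has entries $n^{-1/2}x_{\min(|i-j|,n-|i-j|)}$. The skew-circulant $S$ is a circulant with the signs below the diagonal reversed. With $J=((\delta_{i,n-1-j}))$, the reverse circulant, left skew-circulant and Hankel matrices are $R=CJ$, $L=SJ$ and $H=TJ$. We call these eight matrices \emph{patterned}, and we call $C,C_s,R,S,L$ \emph{circulant-type}. A \emph{patterned family} $\bX$ is a non-empty, finite or countable family of independent patterned matrices, each satisfying Assumption I.

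Joint moments with arbitrary deterministic matrices need not converge, so we fix a free ultrafilter $\omega$ on $\mathbb{N}$. Let $\|Y\|_p=\varphi_n(|Y|^p)^{1/p}$. Let $\cL$ be the algebra of sequences of random matrices with $\sup_n\|Y_n\|_p<\infty$ for all $p<\infty$, modulo those with $\lim_\omega\|Y_n\|_2=0$. It is an NCP under $\varphi=\lim_\omega\varphi_n$. The elements with $\|y\|:=\sup_p\|y\|_p<\infty$ form the usual tracial ultraproduct von Neumann algebra, and $\cL$ is the intersection of its $L^p$ spaces. Closures in $\cL$ refer to the norms $\|\cdot\|_p$, $p<\infty$. Products and the trace-preserving conditional expectations $E_\cB$ onto von Neumann subalgebras $\cB$ are continuous for this topology.

Let $\cM$ be the von Neumann algebra of deterministic sequences. Then $E_\cM$ is the entrywise expectation $\E$. Call a deterministic sequence \emph{Fourier-monomial} if $\hat A_n$ has at most one non-zero entry in each row and column. The \emph{Fourier-sparse algebra} $\cN\subset\cM$ is the von Neumann algebra generated by these sequences. Put
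\[
\rho(A)=\frac1n\sum_j\max_k|\hat A(j,k)|.
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:flat}
(i) For $a=(A_n)\in\cM$, the conditions $\lim_\omega\nu(A_n)=0$, $\lim_\omega\rho(A_n)=0$ and $E_\cN a=0$ are equivalent. We then call $a$ flat.

(ii) $\cN$ contains $J$, and it contains $\diag(g(i/n))$ for every continuous $g$ on $[0,1]$. In particular, it contains $D(\theta)$ and $W$.
\end{lemma}

Let $\cQ\subset\cM$ be a unital von Neumann subalgebra. We say that $\bX$ is \emph{free from $\cM$ over $\cQ$} if $\varphi$ vanishes on all alternating products of elements $y-E_\cQ y$ and $a-E_\cQ a$, where $y$ lies in the $*$-algebra generated by $\cQ$ and $\bX$, and $a\in\cM$. For Wigner matrices, one can take $\cQ=\mathbb{C}$.

\begin{theorem}\label{thm:amalg}
(i) Every patterned family is free from $\cM$ over $\cN$.

(ii) If one patterned matrix satisfying Assumption I is free from $\cM$ over $\cQ$, then $\cN\subset\cQ$.
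\end{theorem}

\begin{theorem}\label{thm:crit}
A patterned family $\bX$ and a deterministic family $\bA$ are asymptotically free if and only if
\begin{equation}\label{crit}
\nu\big(A_0^\circ\,\E(Y_1^\circ)\,A_1^\circ\cdots\E(Y_k^\circ)\,A_k^\circ\big)\to0
\end{equation}
for all $k\ge0$, all polynomials $A_0,\dots,A_k$ in $\bA$, and all polynomials $Y_1,\dots,Y_k$ in $\bX$.
\end{theorem}

\begin{remark}
Every $a\in\cM$ is the sum of its Fourier-sparse part $E_\cN a$ and a flat part. Theorem \ref{thm:amalg} (i) reduces all mixed moments with deterministic matrices to mixed moments with elements of $\cN$. The matrix $D_n(\theta)$ of \cite{BV} is an extreme case, since its flat part is zero.
\end{remark}

The proofs need some preparation. The following lemma is also proved in the Appendix.

\begin{lemma}\label{lem:univ}
The expectation of a fixed word in a patterned family, its adjoints and deterministic matrices is bounded in norm. It changes by $O(n^{-1/2})$ in norm when the inputs are replaced by standard Gaussian variables.
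\end{lemma}

Hence we may, and do, take Gaussian inputs in all proofs. We use the representations from \cite{BV}:
\begin{equation}\label{model}
T=\frac{C+S}{\sqrt2},\qquad T_s=\frac{T+T^*}{\sqrt2},\qquad S=D(\pi)\tilde CD(\pi)^*.
\end{equation}
Here $C$ and $S$ are independent, and $\tilde C$ is the circulant with inputs $s_ke^{\iota\pi k/n}$, where $s_k$ are the inputs of $S$. Similarly, $C_s=(C+C^*)/\sqrt2$. For $T_s$ and $C_s$, these formulas alter the variance of at most two inputs, which makes no difference in $\cL$.

Both $C$ and $\tilde C$ are diagonal in the Fourier basis. By comparing covariances, their eigenvalues can be realized as
\begin{equation}\label{eig}
\lambda_j=(\zeta_j+\bar\zeta_{-j})/\sqrt2,\qquad \tilde\lambda_j=(\zeta'_j+\bar\zeta'_{-1-j})/\sqrt2,
\end{equation}
where all $\zeta_j,\zeta'_j$ are iid standard complex Gaussian. Let $\xi_j$ collect the variables $\zeta_j,\zeta_j'$ of all members of $\bX$. The $\xi_j$, $j\in\mathbb{Z}_n$, are independent.

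It follows that $\|X\|_p=O(\sqrt p)$ for each $X\in\bX$. So polynomials are dense in every $L^p$ space, $p<\infty$, of the laws of $\mathrm{Re}\,X$ and $\mathrm{Im}\,X$. Consequently, the $*$-algebra and the von Neumann algebra generated by $\cQ$ and $\bX$ have the same closure in $\cL$. We use this to pass between them.

Call a uniformly bounded sequence of random matrices $\Delta$ \emph{local} if it is diagonal in the Fourier basis and its $j$th entry $\Delta(j)$ is a function of $\xi_{\sigma_1(j)},\dots,\xi_{\sigma_\ell(j)}$. Here the $\sigma_r$ are deterministic permutations of $\mathbb{Z}_n$, and $\ell$ does not depend on $n$. The products $\Delta\Pi$, where $\Pi$ is a deterministic permutation of the Fourier basis, span a $*$-algebra. Let $\cR$ be the von Neumann algebra it generates. Then $\cN\subset\cR$. Since $\E(\Delta\Pi)\in\cN$, we have $E_\cN=\E$ on $\cR$. By (\ref{model}), (\ref{eig}), Lemma \ref{lem:flat} (ii) and truncation, $\bX$ lies in the closure of $\cR$.

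We need the following case of the main theorem of \cite{MS}. Let $G$ be a directed multigraph, with loops allowed, that is $2$-edge-connected when directions are ignored. Attach a matrix $A_e$ to each edge and a function $w_u$ on $\mathbb{Z}_n$ to each vertex. Then
\begin{equation}\label{ms}
\begin{gathered}
\Sigma(G):=\sum_{(j_u)}\prod_uw_u(j_u)\prod_{e=(u,u')}\hat A_e(j_u,j_{u'})\\
\text{satisfies}\quad|\Sigma(G)|\le n\prod_u\|w_u\|_\infty\prod_e\|A_e\|.
\end{gathered}
\end{equation}
(A vertex weight is a loop carrying a diagonal matrix.)

\begin{lemma}\label{lem:graph}
Suppose in addition that $G$ has $v$ vertices and more than $2v-2$ edges, and that all $\|A_e\|$ and $\|w_u\|_\infty$ are at most $1$. Then $|\Sigma(G)|\le n\max_e\rho(A_e)$.
\end{lemma}

\begin{proof}
First consider any $2$-edge-connected graph with norms and weights at most $1$. Let $\Sigma_i$ be its sum with the label of one chosen vertex fixed at $i$. Glue $m$ copies of the graph and $m$ complex conjugate copies at that vertex. By (\ref{ms}), $\sum_i|\Sigma_i|^{2m}\le n$ for all $m$. Hence $|\Sigma_i|\le1$.

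Now take a spanning tree of $G$. For each tree edge, add another edge of $G$ that crosses the cut it defines. This gives a spanning $2$-edge-connected subgraph with at most $2v-2$ edges. So some edge $e=(u,u')$ can be deleted from $G$ without destroying $2$-edge-connectivity. Fix $j_u=i$. The factor $\hat A_e(i,j_{u'})$ is then a weight at $u'$, bounded by $\max_k|\hat A_e(i,k)|$. Apply the first paragraph to $G-e$ and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:free}
$\varphi$ vanishes on every alternating product of flat elements of $\cM$ and elements $z\in\cR$ with $\E z=0$.
\end{lemma}

\begin{proof}
Suppose that a word of length at least three begins and ends in the same algebra. By traciality, we may merge its two ends and split their product into a part in $\cN$ and a part orthogonal to $\cN$. The first part is absorbed by a neighboring letter. By induction on the length, it suffices to treat words $z_1a_1\cdots z_ka_k$.

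By density, we may take $z_r=\Delta_r\Pi_r$ with $\Delta_r$ local and $\E\Delta_r=0$. Absorb $\Pi_r$ into $a_r$. The classical moment-cumulant formula gives
\[
\varphi_n(\Delta_1A_1\cdots\Delta_kA_k)=\frac1n\sum_{\pi}\sum_{j_1,\dots,j_k}\prod_{B\in\pi}\kappa\big(\Delta_r(j_r):r\in B\big)\prod_{r=1}^k\hat A_r(j_r,j_{r+1}).
\]
Here $j_{k+1}=j_1$, and $\pi$ runs over the partitions of $\{1,\dots,k\}$ without singletons.

Join $r,s\in B$ when $\Delta_r(j_r)$ and $\Delta_s(j_s)$ use a common variable $\xi_j$. The cumulant vanishes unless this makes $B$ connected. If $r$ and $s$ are joined, then $j_s=\sigma'^{-1}\sigma(j_r)$ for two of the permutations that define $\Delta_r$ and $\Delta_s$. Thus, with $b=\min B$, a non-zero cumulant forces $j_r=\tau_r(j_b)$ for all $r\in B$. The tuple of permutations $\tau=(\tau_r)$ has $\tau_b=\mathrm{id}$ and belongs to a list whose length is bounded in $n$. Assign each index tuple to the first $\tau$ that fits it. Then
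\[
\kappa\big(\Delta_r(j_r):r\in B\big)=\sum_\tau w_\tau(j_b)\prod_{r\in B}\mathbb{I}\{j_r=\tau_r(j_b)\},
\]
with uniformly bounded functions $w_\tau$.

So the trace is a sum of boundedly many terms $n^{-1}\Sigma(G)$, where $G$ is the quotient of the $k$-cycle by $\pi$. This graph is $2$-edge-connected and has $k$ edges and at most $k/2$ vertices. Its edges carry the $\hat A_r$ with rows and columns permuted, which changes neither the norm nor $\rho$. By Lemma \ref{lem:graph}, the trace is $O(\max_r\rho(A_r))$, and this tends to $0$ along $\omega$.
\end{proof}

The next two lemmas give an upper and a lower bound for the same kind of compression. The first is a standard free product estimate.

\begin{lemma}\label{lem:upper}
Let $\cB_1,\cB_2\supset\cQ$ be von Neumann algebras that are free over $\cQ$. Let $\chi\in\cB_1$ with $0\le\chi\le1$. Let $b$ be an alternating product of elements of $\cB_1\cap\ker E_\cQ$ and $\cB_2\cap\ker E_\cQ$ that begins and ends in $\cB_2$. Then $\|\chi b\chi\|\le2\|b\|\,\|E_\cQ\chi\|^{1/2}$.
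\end{lemma}

\begin{proof}
By freeness, $L^2(\cB_1\vee\cB_2)=\mathcal{H}_1\oplus\mathcal{H}_2$. Here $\mathcal{H}_1$ is spanned by the centered alternating words beginning in $\cB_1$, and $\mathcal{H}_2$ by $\cQ$ and the words beginning in $\cB_2$. Let $P_1,P_2$ be the projections onto them. We have $(\chi-E_\cQ\chi)\mathcal{H}_2\subset\mathcal{H}_1$. So for $\eta\in\mathcal{H}_2$,
\[
\|\chi\eta\|_2^2\le\langle\chi\eta,\eta\rangle=\langle(E_\cQ\chi)\eta,\eta\rangle.
\]
Thus $\|\chi P_2\|\le\|E_\cQ\chi\|^{1/2}$. Since $b\mathcal{H}_1\subset\mathcal{H}_2$, we have $\chi b\chi=\chi P_2bP_1\chi+\chi bP_2\chi$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $X$ be a Gaussian patterned matrix, and put $\chi_t=XX^*(XX^*+t^2)^{-1}$ for $t>0$. Then $\|\E\chi_t\|\le2/t^2$. If $a\in\cM$ is not flat, then $\inf_{t>0}\|\chi_ta\chi_t\|>0$.
\end{lemma}

\begin{proof}
Right multiplication by $J$ does not change $XX^*$, so we may assume $X\in\{C,C_s,S,T,T_s\}$. We have $\E XX^*=I$ for $C,S,T$, and $\E XX^*\le2I$ for $C_s,T_s$. Since $\chi_t\le XX^*/t^2$, the first claim follows.

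Put $e_j=D(\pi)f_j$ if $X=S$, and $e_j=f_j$ otherwise. By (\ref{model}), $Xe_j=\Lambda_je_j+r_j$, where
\[
\begin{array}{c|ccccc}
X&C&C_s&S&T&T_s\\\hline
\Lambda_j&\lambda_j&\sqrt2\,\mathrm{Re}\,\lambda_j&\tilde\lambda_j&\lambda_j/\sqrt2&\mathrm{Re}\,\lambda_j\\
r_j&0&0&0&Sf_j/\sqrt2&(S+S^*)f_j/2
\end{array}
\]
In each case, $(r_j)$ is independent of $(\Lambda_j)$ and $\E\|r_j\|^2\le1$. Each $\Lambda_j$ is a centered real or complex Gaussian of variance at least $1/2$. Any two of them are independent or have equal modulus. Hence, for every $K$, the event
\[
\Omega_{jk}=\{|\Lambda_j|\ge K,\ |\Lambda_k|\ge K,\ \|r_j\|\le2,\ \|r_k\|\le2\}
\]
has probability at least some $q(K)>0$ that does not depend on $n,j,k$. Since $\|(1-\chi_t)X\|\le t/2$, on this event
\begin{equation}\label{near}
\|(1-\chi_t)e_j\|\le\frac{t/2+2}{K},\qquad\|(1-\chi_t)e_k\|\le\frac{t/2+2}{K}.
\end{equation}

Let $a=(A_n)$ be non-flat, scaled so that $\|A_n\|\le1$. As $D(\pi)$ is a unitary of $\cN$, the element $D(\pi)^*aD(\pi)$ is not flat either. So there is $\delta>0$ such that, for $\omega$-almost all $n$, at least $\delta n$ indices $j$ admit some $k$ with $|e_j^*A_ne_k|\ge\delta$.

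Fix $t$, take $K=4(t/2+2)/\delta$, and put $Z=\chi_tA_n\chi_t$. For such $j$ and $k$, (\ref{near}) gives $|e_j^*Ze_k|\ge\delta/2$ on $\Omega_{jk}$. By Jensen's inequality, $e_j^*(ZZ^*)^me_j\ge(\delta/2)^{2m}$ on that event. Therefore
\[
\varphi\big((ZZ^*)^m\big)\ge\delta\,q(K)\,(\delta/2)^{2m}\qquad\text{for all }m\ge1.
\]
Taking $2m$th roots and letting $m\to\infty$ removes the factor $\delta q(K)$. Thus $\|\chi_ta\chi_t\|\ge\delta/2$ for every $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:amalg}}]
Part (i) follows from Lemma \ref{lem:free}, because $\bX$ lies in the closure of $\cR$.

For (ii), let $X$ be the given matrix, and let $a\in\cM$ with $E_\cQ a=0$. Apply Lemma \ref{lem:upper} to $W^*(\cQ,X)$ and $\cM$. Since $E_\cQ\chi_t=E_\cQ\E\chi_t$, we get $\|\chi_ta\chi_t\|\le2\sqrt2\|a\|/t$. By Lemma \ref{lem:lower}, $a$ is flat, that is, orthogonal to $\cN$. Now let $c\in\cN$. Then $c-E_\cQ c$ is orthogonal both to $\cQ$ and to $c$, so it is zero.
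\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:crit}}]
A bounded numerical sequence tends to $0$ if and only if it does so along every free ultrafilter. So we work along $\omega$. Put $\cA=W^*(\bA)$ and $\cB=W^*(\bX)\subset\cR$. For $a_r\in\cA$ and $y_r\in\cB$, all of trace zero, write
\[
b=a_0y_1a_1\cdots y_ka_k,\qquad b'=a_0\E(y_1)a_1\cdots\E(y_k)a_k.
\]
Let $(F_k)$ be the statement that all such $b'$ are flat. By density and Lemma \ref{lem:flat}, we must show that $\cA$ and $\cB$ are free if and only if $(F_k)$ holds for all $k\ge0$.

We claim that if $(F_l)$ holds for all $l<k$, then
\begin{equation}\label{key}
E_\cR(b)=E_\cN(b').
\end{equation}
Write $y_r=\E y_r+z_r$ and expand $b$. Every term other than $b'$ has the form $b_0z_{r_1}b_1\cdots z_{r_m}b_m$ with $m\ge1$, where the $b_i$ are flat by hypothesis. Let $y\in\cR$, and multiply this term on the left by $y=\E y+(y-\E y)$. Since $(\E y)b_0$ is flat, Lemma \ref{lem:free} shows that the product has trace zero. Hence
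\[
\varphi(yb)=\varphi(yb')=\varphi\big((\E y)b'\big)=\varphi\big((\E y)E_\cN b'\big)=\varphi(yE_\cN b'),
\]
which proves (\ref{key}).

Suppose that every $(F_k)$ holds. Then $E_\cR b=0$, so $\varphi(yby')=0$ for all $y,y'\in\cB$. This covers every centered alternating word with a letter from $\cA$. So $\cA$ and $\cB$ are free.

Conversely, suppose that they are free and that $(F_l)$ holds for $l<k$. Define $\chi_t\in\cB$ from any member of $\bX$, and put $c=E_\cN b'$. By (\ref{key}) and Lemma \ref{lem:upper} with $\cQ=\mathbb{C}$,
\[
\|\chi_tc\chi_t\|=\|E_\cR(\chi_tb\chi_t)\|\le\|\chi_tb\chi_t\|\le2\sqrt2\,\|b\|/t.
\]
By Lemma \ref{lem:lower}, $c$ is flat. Since $c\in\cN$, it is zero. Thus $(F_k)$ holds, and the induction is complete.
\end{proof}

\begin{remark}\label{rem:lsd}
Let $X$ be a symmetric patterned matrix with LSD $\mu_X$, and let $A$ be deterministic and Hermitian with LSD $\mu_A$. If they are asymptotically free, then the expected spectral distribution of $X+A$ converges weakly to $\mu_X\boxplus\mu_A$. Indeed, the moments converge, and the bound $\|X+A\|_p=O(\sqrt p)$ in $\cL$ gives Carleman's condition.
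\end{remark}

\section{Freeness of circulant-type matrices}\label{sec3}
For circulant-type matrices, only the case $k=0$ of (\ref{crit}) remains.

\begin{theorem}\label{thm:circ}
Let $\bX$ be a patterned family whose members are all of the types $C,C_s,R$, or all of the types $S,L$. In particular, $\bX$ may be a single circulant-type matrix. Then $\bX$ is asymptotically free from a deterministic family $\bA$ if and only if $\nu(A^\circ)\to0$ for every polynomial $A$ in $\bA$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:crit}, it is enough to show that $\E Y$ is a scalar in $\cL$ for every word $Y$. A word with an odd number of letters of type $R$ or $L$ has mean zero, by the symmetry of the Gaussian inputs. In any other word, we remove the factors $J$ using $JCJ=C^*$ and $JSJ=S^*$. What remains is diagonal in the basis $(f_j)$ or $(D(\pi)f_j)$. By (\ref{eig}), all but at most two of its diagonal entries have the same law.
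\end{proof}

\begin{corollary}\label{cor:diag}
Under Assumption I, a circulant-type matrix is asymptotically free from the deterministic matrix $\diag(d_n(i))$ if and only if, for all integers $r,s\ge0$,
\[
\max_{k\in\mathbb{Z}_n\setminus\{0\}}\Big|\frac1n\sum_{i=0}^{n-1}d_n(i)^r\,\overline{d_n(i)}^{\,s}e^{2\pi\iota ik/n}\Big|\to0.
\]
\end{corollary}

\begin{proof}
The displayed quantity is $\rho(A^\circ)$ for $A=\diag(d_n^r\bar d_n^{\,s})$.
\end{proof}

\begin{example}\label{ex:circ}
Let $n$ run through the odd primes. The Legendre symbol $d_n(i)=(\frac in)$ satisfies Corollary \ref{cor:diag}, since Gauss sums have modulus $\sqrt n$.

For the matrix $P$ of a permutation $\sigma$ of $\mathbb{Z}_n$, expanding (\ref{nu}) gives
\[
\nu(P)^4=n^{-3}\,\#\{i_1+i_2=i_3+i_4,\ \sigma(i_1)+\sigma(i_2)=\sigma(i_3)+\sigma(i_4)\}.
\]
Take $\sigma(i)=i^{-1}$, with $\sigma(0)=0$. A solution with no zero coordinate has $i_1+i_2=0$ or $\{i_1,i_2\}=\{i_3,i_4\}$. So there are $O(n^2)$ solutions. As $P^2=I$ and $\Tr P=3$, every circulant-type matrix is asymptotically free from $P$.
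\end{example}

The representation (\ref{model}) also raises the question of which conjugations make two circulants free. A single fourth moment decides it.

\begin{corollary}
Let $C,C'$ be independent circulants satisfying Assumption I, and let $U$ be a deterministic unitary. Put $Y=UC'U^*$. Then $\varphi_n(CYC^*Y^*)=\nu(U)^4$, and $C$ and $Y$ are asymptotically free if and only if this tends to $0$.
\end{corollary}

\begin{proof}
Since $\E\lambda_j\bar\lambda_k=\delta_{jk}$, the moment equals $n^{-1}\sum_j\E|\hat Y(j,j)|^2=\nu(U)^4$. Freeness forces it to tend to $0$. Conversely, let $U$ be flat. Centered polynomials in $C$ or $C'$ have expectation zero in $\cL$, so Theorem \ref{thm:amalg} (i) applies to every centered alternating word in $C$ and $Y$.
\end{proof}

\section{Freeness of Toeplitz and Hankel matrices}\label{sec4}

\subsection{The criterion}
The limiting moments of these matrices are sums of volumes of polytopes \cite{BDJ}. The expected matrices in (\ref{crit}) are given by slices of such polytopes. Consider a word $Y$ of length $2m$ in independent Toeplitz matrices and their adjoints. For $x\in[0,1]$, put
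\begin{equation}\label{profile}
g_Y(x)=\sum_\pi\mathrm{Vol}\big\{t:\ x+t_1+\dots+t_r\in[0,1]\ \text{for }1\le r\le2m\big\}.
\end{equation}
Here $\pi$ runs over the pairings that match each letter with an adjoint of that letter. For each pair $r<s$ of $\pi$, we set $t_s=-t_r$, and the volume is taken in the $m$ variables $t_r$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:profile}
In $\cL$, we have $\E Y=\diag(g_Y(i/n))$. The expectation of any polynomial in a patterned family of the types $T,T_s,H$ is a continuous function of $W$. Moreover,
\begin{equation}\label{three}
\E(T^2T^{*2})=\tfrac32+W,\qquad\E T_s^4=\tfrac52+W,\qquad\E H^6=\tfrac{16}3+W.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:toep}
Let $\bX$ be a patterned family of the types $T,T_s,H$, and let $\bA$ be a deterministic family. Consider the conditions
\begin{equation}\label{W}
\nu\big(A_0^\circ\,(W^{m_1})^\circ A_1^\circ\cdots(W^{m_k})^\circ A_k^\circ\big)\to0,
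\end{equation}
where $k\ge0$, $m_1,\dots,m_k\ge1$, and $A_0,\dots,A_k$ are polynomials in $\bA$.

(i) If all the conditions (\ref{W}) hold, then $\bX$ and $\bA$ are asymptotically free.

(ii) If they are asymptotically free and $\bX$ has at least $r$ members, then (\ref{W}) holds whenever $m_1,\dots,m_k\le r$.

In particular, an infinite family $\bX$ is asymptotically free from $\bA$ if and only if all the conditions (\ref{W}) hold.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:profile}, each $\E(Y^\circ)$ is a norm limit in $\cM$ of centered polynomials in $W$. So (\ref{W}) implies (\ref{crit}).

(ii) By (\ref{three}), each member of $\bX$ has a polynomial with expectation $W$. By independence, a product of $m\le r$ of these, from distinct members, has expectation $W^m$. So the stated conditions are among those in (\ref{crit}).
\end{proof}

\begin{remark}
Infinite Toeplitz families and infinite Hankel families are therefore free from exactly the same deterministic matrices. Flat elements are orthogonal to $\cN$, which contains $W$. So (\ref{W}) forces $\bA$ to be asymptotically free from the deterministic matrix $W$, as well as from a random circulant.

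For a finite family, the exact criterion is (\ref{crit}), with the expectations given by (\ref{profile}). It would coincide with (\ref{W}) if these expectations were dense among the functions of $W$. We have not proved this density.
\end{remark}

\subsection{Consequences and examples}
Neither matrix in Example \ref{ex:circ} is free from a Toeplitz or Hankel matrix, as the next result shows.

\begin{corollary}\label{cor:never}
Let $X$ be one of $T,T_s,H$, satisfying Assumption I. Let $A$ be deterministic, with at most one non-zero entry in each row and column, and with $n^{-1}\Tr A\to0$. If $X$ and $A$ are asymptotically free, then $\|A\|_2\to0$.

Thus $X$ is asymptotically free from a deterministic diagonal matrix $B$ only if $\|B^\circ\|_2\to0$. It is never asymptotically free from a permutation matrix with $o(n)$ fixed points.
\end{corollary}

\begin{proof}
Work along $\omega$, and write $a=(A_n)$ and $w=W^\circ$. By Theorem \ref{thm:toep} (ii), $awa^*wawa^*$ is flat. Hence $\varphi((w\,awa^*)^2)=0$. Both $w$ and $awa^*$ are real diagonal matrices, so $w\,awa^*=0$. The law of $w$ has no atoms, and therefore $awa^*=0$. Write $a=Pd$, with $P$ a permutation matrix and $d$ diagonal. Then $|d|^2w=0$, so $d=0$. For the statement on $B$, take $A=B^\circ$.
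\end{proof}

\begin{example}
We construct a matrix that satisfies (\ref{W}). Let $n$ run through the odd primes, and write $e(z)=e^{2\pi\iota z/n}$ for $z\in\mathbb{F}_n$. Put $\sigma(z)=-1/(4z)$, with $\sigma(0)=0$, and define
\[
\Pi f_z=f_{\sigma(z)},\qquad G=\diag(e(i^2)),\qquad A=G\Pi G^*.
\]
Then $A$ is a Hermitian unitary with $|\Tr A|\le3$. The matrix $M=D_n(2\pi)$ commutes with $G$ and sends $f_z$ to $f_{z+1}$. Centered polynomials in $W$ lie in the closed span of the $M^h$, $h\ne0$. So it suffices to show that $B=AM^{h_1}A\cdots M^{h_k}A$ is flat for all $k\ge0$ and all fixed non-zero integers $h_r$.

Let $\gamma$ be the M\"obius map obtained by composing $\sigma$ and the translations by $h_r$ in this order. Over $\mathbb{Q}$, we have $\sigma(\infty)=0$, and each map $z\mapsto\sigma(z+h_r)$ preserves $[-\frac12,\frac12]$. So $\gamma(\infty)\ne\infty$, and this remains true modulo every large prime. The matrix $G^*BG$ permutes the Fourier basis, and it agrees with $\gamma$ outside $O(1)$ indices. Evaluating the Gauss sums in $\hat G$ gives
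\[
\hat B(j,l)=\frac1n\sum_{z:\,\gamma(z)\ne\infty}e\Big(\frac{(l-z)^2-(j-\gamma(z))^2}{4}\Big)+O(n^{-1}).
\]
Weil's bound (see \cite{Weil,MM}) says that the sum of $e(F(z))$ over the non-poles of a non-constant rational function $F$ of bounded degree is $O(\sqrt n)$. Our function has degree at most $4$ and a double pole at infinity. So $\hat B(j,l)=O(n^{-1/2})$ uniformly, and $B$ is flat.

Hence $A$ is asymptotically free from every patterned family of Toeplitz and Hankel matrices. By Remark \ref{rem:lsd}, the expected spectral distribution of $T_s+A$ converges to $\mu_{T_s}\boxplus\frac12(\delta_{-1}+\delta_1)$.
\end{example}

\begin{remark}
We finish with two moment calculations.

(i) Since $\varphi(W)=1/6$, (\ref{three}) gives the known values $\varphi(T_s^4)=8/3$ and $\varphi(H^6)=11/2$. It also gives $\varphi(T^2T^{*2})=5/3$. This differs from the intermediate value $11/6$ in the last remark of \cite[Section 4]{BV}. We use no moment formula from that paper.

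(ii) Let $a=(A_n)$ be diagonal with entries $\pm1$ and $\nu(A_n)\to0$. By Theorem \ref{thm:circ}, it is free from every circulant-type matrix. We show that the limiting moments of $T_s+a$ agree with those of $\mu_{T_s}\boxplus\frac12(\delta_{-1}+\delta_1)$ up to order nine, and that \emph{the tenth moment is larger by exactly $1/36$}. This is an instance of the partial freeness studied in \cite{CVE}.

Put $y_k=(T_s^k)^\circ$. Use $a^2=1$, traciality and centering repeatedly. Each moment then becomes its free value plus a combination of traces $\varphi(y_{k_1}a\cdots y_{k_l}a)$ of no larger degree. We have $\E y_k=0$ for $k\le3$. So by Theorem \ref{thm:amalg} (i), such a trace vanishes when at most one $k_r$ exceeds $3$: the expectation of that one letter is absorbed by a neighboring $a$. Up to degree ten, this leaves only $y_4ay_4a$. By (\ref{key}), with $w=W^\circ$,
\[
\varphi(y_4ay_4a)=\varphi\big(y_4E_\cN(awa)\big)=\varphi(w^2)=\frac1{30}-\frac1{36}=\frac1{180}.
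\]
In $(T_s+a)^{10}$, this word arises only from the five cyclic shifts of $T_s^4aT_s^4a$. The excess is therefore $5/180=1/36$.
\end{remark}

\appendix
\section{Proofs of auxiliary results}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:flat}}]
(i) Let $\|A_n\|\le1$. The rows of $\hat A_n$ have Euclidean norm at most $1$, so $\rho^4\le\nu^4\le\rho$. If $U$ is Fourier-monomial, then $|\varphi_n(AU)|\le\rho(A)\|U\|$. Such sequences span a $\|\cdot\|_2$-dense subalgebra of $\cN$. So $\lim_\omega\rho(A_n)=0$ implies $E_\cN a=0$.

Conversely, suppose that $\rho(A_n)\ge2\delta>0$ for $\omega$-almost all $n$. Then at least $\delta n$ rows of $\hat A_n$ contain an entry of modulus at least $\delta$. A column contains at most $\delta^{-2}$ such entries. So we can choose at least $\delta^3n$ of them in distinct rows and columns. Let $\hat U$ carry their phases in these positions and be zero elsewhere. Then $\varphi_n(AU^*)\ge\delta^4$, so $E_\cN a\ne0$.

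(ii) We have $Jf_j=e^{-2\pi\iota j/n}f_{-j}$ and $D_n(2\pi)f_j=f_{j+1}$. So $\cN$ contains $J$, and it contains $\diag(g(i/n))$ for every trigonometric polynomial $g$. The Fej\'er means of a continuous $g$ are uniformly bounded and converge to $g$ in $L^2[0,1]$. By convergence of Riemann sums, the corresponding elements of $\cM$ converge in $\|\cdot\|_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:univ}}]
Each patterned matrix has the form $n^{-1/2}\sum_kx_kB_k$, with at most $2n$ terms and with deterministic $B_k$ of norm at most $2$. Expand a word with $m$ random letters. The expectation of each term has norm $O(n^{-m/2})$, and it vanishes if some input occurs exactly once. There are $O(n^{m/2})$ terms in which every input present occurs exactly twice, and their expectations do not depend on the input laws. There are $O(n^{(m-1)/2})$ remaining terms.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:profile}}]
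Write the $(i,j)$ entry of $\E Y$ as a sum over paths in $\{0,\dots,n-1\}$ from $i$ to $j$, with steps $k_1,\dots,k_{2m}$, and apply Isserlis' formula. A pair of equal letters forces $k_r=k_s$. A pair of mutually adjoint letters forces $k_r=-k_s$. Each path compatible with a pairing contributes $n^{-m}$.

If a pairing contains a pair of equal letters, then $\sum_rk_r=j-i$ is a non-trivial constraint on the $m$ free steps. That pairing contributes a matrix with entries $O(1/n)$, which is zero in $\cL$. Every other pairing contributes a diagonal matrix. Counting lattice points shows that its $i$th entry differs by $o(1)$, uniformly in $i$, from the volume in (\ref{profile}) at $x=i/n$.

This volume is that of a slice of a fixed polytope, so it is continuous on $[0,1]$. The substitution $t\mapsto-t$ gives $g_Y(1-x)=g_Y(x)$. Thus $g_Y$ is a continuous function of $x(1-x)$.

Words of odd length have mean zero, and so do words with an odd number of Hankel letters. All other words reduce to the case above by (\ref{model}) and $JTJ=T^*$.

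It remains to prove (\ref{three}). A non-crossing pairing has volume $1$. For the pairing $\{1,3\},\{2,4\}$, the path visits $x,\,u,\,u+v-x,\,v$. Its volume is
\[
\mathrm{Vol}\{(u,v)\in[0,1]^2:\ x\le u+v\le1+x\}=\tfrac12+x(1-x).
\]
The word $T^2T^{*2}$ has this pairing and one non-crossing pairing. In $T_s^4=(T+T^*)^4/4$, each of the three pairings occurs with total weight $1$. Finally, $H^6=(TT^*)^3$ has five non-crossing pairings and the pairing $\{1,4\},\{2,5\},\{3,6\}$. For the latter, the positions satisfy $x+x_3=x_1+x_4=x_2+x_5$, with $x_1,x_2,x_3$ free. Its volume is
\[
\int_0^1\big(1-|x+x_3-1|\big)^2\,\mathrm{d}x_3=\tfrac13+x(1-x).\qedhere
\]
\end{proof}

\end{document}
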